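# TOKEN CONVERGENCE AND SHARP ENERGY DECAY FOR MEAN-FIELD TRANSFORMERS IN THE REPULSIVE REGIME

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence results for repulsive mean-field self-attention describe the distribution of the tokens. We ask whether the tokens themselves come to rest. The known dissipation exponent $\beta=2$ is exactly the one at which the Łojasiewicz argument stops bounding the length of a trajectory. We show that entropy supplies the missing logarithmic factor. For initial data of finite entropy, almost every token travels a finite distance, so infinite depth defines a transport map onto the equilibrium, and the energy gap is $o\big((\log\log t)^2/(t\log^2t)\big)$. This holds for every symmetric positive-definite interaction if the density stays bounded below. For isotropic interactions no such bound is needed, and the conclusion holds exactly when the token distribution has a limit. That is the case on an open dense set of data at every temperature, and for all finite-entropy data at high temperature or in high dimension. The energy rate is optimal in the worst case, including the iterated logarithm. We also extend the finite-length result to a trained temperature.

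## 1 Introduction

A continuous-depth transformer moves each token along a vector field generated by all the tokens (Geshkovski et al., 2025). When the query-key matrix $D$ is symmetric positive definite and the value matrix is $-D$, the tokens repel one another, and their distribution decreases an interaction energy with a unique minimizer (Burger et al., 2025). Anonymous (2026) proves that the energy gap $e_t$ satisfies $-\dot e_t\ge\kappa e_t^2$, hence $e_t=O(t^{-1})$. The proof assumes a density lower bound and an $\dot H^{-1}$ bound at all depths.

The equilibrium distribution is the same for every input, so any information retained at large depth lies in where each token is sent. This raises the question studied here: **does an individual token have an infinite-depth limit?** Convergence of the distribution does not settle this, since tokens could circulate forever while their law converges. Nor does the dissipation inequality. An estimate $-\dot e_t\ge\kappa e_t^\beta$ bounds the distance travelled by a multiple of $\int_0^{e_0}r^{-\beta/2}\,dr$, and this integral diverges at $\beta=2$.

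We give a positive answer for initial data of finite entropy, under the conditions stated in the abstract. The same argument identifies the optimal worst-case decay of the energy.

The proof has two ingredients. First, the part of the gap carried by moments of degree $k$ dissipates entropy with weight $k^2$. Second, a small gap $e$ that is not being dissipated quickly must be carried by degrees at least of order $\log(1/e)/\log\log(1/e)$. Together they produce a squared logarithm, which makes the length finite.

Section 2 sets up the model, and Section 3 proves finite length and the energy rate. Section 4 treats isotropic interactions with large data and proves optimality. Section 5 allows the temperature to be trained. Sections 6 and 7 discuss earlier work and limitations. The longer proofs are in the appendices.

## 2 Background and problem setting

Let $S=\mathbb S^{d-1}$ with $d\ge2$, put $n=d-1$, and let $\nu$ be the uniform probability measure. Unless stated otherwise, $\nabla$ and $\Delta$ are the spherical operators. Fix a symmetric positive-definite matrix $D$, write $\Lambda=\|D\|_{\rm op}$, and set

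$$K(x,y)=\exp(x^\top Dy),\qquad m_\mu=\int K(\cdot,y)\,d\mu(y),\qquad E(\mu)=\int m_\mu\,d\mu .$$

Thus $\exp(-\Lambda)\le m_\mu\le\exp(\Lambda)$. The token that starts at $x$ follows

$$\dot X_t(x)=v_t(X_t(x)),\qquad v_t=-\nabla\log m_{\mu_t},\qquad \mu_t=(X_t)_\#\mu_0. \tag{1}$$

The field is smooth in $x$, uniformly in the measure, and Lipschitz in the measure for $W_1$. By the argument of Dobrushin (1979), (1) has a unique global solution for each $\mu_0\in\mathcal P(S)$, each $X_t$ is a diffeomorphism, and two solutions satisfy

$$\sup_x|X_t(x)-X'_t(x)|\le C\exp(Ct)\,W_1(\mu_0,\mu_0'). \tag{2}$$

Positive constants $c,C$ may change from line to line. In Sections 2–4 they depend only on $D$, and on the density lower bound $c_0$ where one is assumed. For $D=\alpha\,\mathrm{Id}$ they can be chosen locally uniformly in $\alpha>0$.

**Equilibrium and energy gap.** Kachaiev et al. (2026, Theorems 6 and 8 and equation (17)) prove that the minimizer of $E$ is $\mu^\star=\rho^\star\nu$ with $\rho^\star$ smooth and strictly positive, and that $m_{\mu^\star}\equiv E^\star:=E(\mu^\star)$. For $D=\alpha\,\mathrm{Id}$ it is $\nu$. Given $\mu$, write

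$$\sigma=\mu-\mu^\star,\qquad u=m_\mu-E^\star=\int K(\cdot,y)\,d\sigma(y),\qquad e=E(\mu)-E^\star=\iint K\,d\sigma\,d\sigma .$$

The letter $e$ always denotes this gap. Symmetry of $K$ gives $\int u\,d\mu^\star=0$. Along (1),

$$\dot e_t=-I(\mu_t),\qquad I(\mu):=2\int\frac{|\nabla u|^2}{m_\mu}\,d\mu,\qquad \|v_t\|^2_{L^2(\mu_t)}\le C\,I(\mu_t). \tag{3}$$

As in Anonymous (2026, Appendix E), expanding the exponential splits the gap by degree:

$$T_k=\int(D^{1/2}y)^{\otimes k}\,d\sigma(y),\qquad \varepsilon_k=\frac{\|T_k\|^2}{k!}\le\frac{4\Lambda^k}{k!},\qquad e=\sum_{k\ge1}\varepsilon_k. \tag{4}$$

We also use the weighted sum $Q=\sum_{k\ge1}k^2\varepsilon_k$.

**Entropy.** Let $H(\rho\nu)=\int\rho\log\rho\,d\nu\ge0$, with $H=\infty$ for measures that have no density. If $H(\mu_0)<\infty$, then $\mu_t=\rho_t\nu$, and Liouville's formula gives

$$\frac{d}{dt}\log\rho_t(X_t)=(\Delta\log m_{\mu_t})(X_t),\qquad \frac d{dt}H(\mu_t)=J(\mu_t),\qquad J(\mu):=\int\Delta\log m_\mu\,d\mu. \tag{5}$$

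Since $J$ is bounded, the entropy is finite at every finite depth.

## 3 Convergence of individual tokens

Put $\ell(t)=\log t/\log\log t$ for $t\ge16$, and $\ell(t)=\ell(16)$ for $t<16$. Define

$$\psi(r)=r\,\ell(1/r)^2,\qquad \Phi(r)=\int_0^r\frac{ds}{\psi(s)} .$$

The function $\ell$ is nondecreasing, and $\psi$ is increasing because $t\ell'(t)/\ell(t)\le1/\log16<1/2$. The integral defining $\Phi$ converges. For $r\le1/16$,

$$\Phi(r)=\frac{\log^2z+2\log z+2}{z},\qquad z=\log(1/r). \tag{6}$$

The next two lemmas require no regularity of $\mu$. They are proved in Appendix A.

**Lemma 3.1 (Entropy production).** *Every $\mu\in\mathcal P(S)$ satisfies*

$$J\le-\frac{Q}{2E^\star}+Ce+\frac1{E^\star}\int\Delta u\,d\mu^\star .$$

**Lemma 3.2 (Localization at high degree).** *Every $\mu\in\mathcal P(S)$ with sufficiently small gap $e>0$ satisfies*

$$\psi(e)\le C\Big(Q+\frac I{\sqrt e}\Big).$$

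As $e\to0$, we have $e=o(\psi(e))$ and $\psi(e)=o(\sqrt e)$. The lemmas therefore give a threshold $\bar e=\bar e(D)>0$ such that

$$J\le-2c\,\psi(e)+C\,\frac I{\psi(e)}+\frac1{E^\star}\int\Delta u\,d\mu^\star\qquad\text{whenever }0<e\le\bar e. \tag{7}$$

**Assumption 3.3.** *The entropy $H(\mu_0)$ is finite, and one of the following holds:*

*(a) $D=\alpha\,\mathrm{Id}$ and $e_0\le\bar e$;*

*(b) there is $c_0>0$ such that $\rho_t\ge c_0$ almost everywhere, for all $t\ge0$.*

**Theorem 3.4 (Finite length and energy decay).** *Under Assumption 3.3,*

$$\int_0^\infty\psi(e_t)\,dt+\int_0^\infty\|v_t\|_{L^2(\mu_t)}\,dt\le C\big(1+H(\mu_0)\big). \tag{8}$$

*For $\mu_0$-almost every $x$, the path $t\mapsto X_t(x)$ has finite length and converges to a point $X_\infty(x)$. Moreover, $(X_\infty)_\#\mu_0=\mu^\star$, and as $t\to\infty$,*

$$e_t=o\left(\frac{(\log\log t)^2}{t\log^2t}\right),\qquad \|X_t-X_\infty\|_{L^2(\mu_0)}=o\left(\frac{\log\log t}{\sqrt{\log t}}\right). \tag{9}$$

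*With $O$ in place of $o$, both estimates are uniform over data with a common entropy bound and, in case (b), a common $c_0$.*

*Proof.* We may assume $e_0>0$. Since $I\le Ce$ by (16) below, $e_t>0$ for all $t$. We claim that, along the flow,

$$J\le-c\,\psi(e)+C\,\frac I{\psi(e)}. \tag{10}$$

In case (a) this follows from (7), because $\int\Delta u\,d\nu=0$. In case (b), we have $\|\nabla u\|_{L^2(\nu)}^2\le CI$, so

$$\frac1{E^\star}\left|\int\Delta u\,d\mu^\star\right|=\frac1{E^\star}\left|\int\nabla u\cdot\nabla\rho^\star\,d\nu\right|\le C\sqrt I\le c\,\psi(e)+C\frac I{\psi(e)} .$$

This proves (10) when $e\le\bar e$. On the weakly compact set $\{e\ge\bar e\}$, the continuous functional $\|\nabla u\|_{L^2(\nu)}$ has no zero, since constant $u$ would give $e=\int u\,d\sigma=0$. Hence $I$ is bounded away from zero while $e_t\ge\bar e$. As $J$ and $\psi(e)$ are bounded, (10) holds there too after enlarging $C$.

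By (3), $\frac d{dt}\Phi(e_t)=-I/\psi(e_t)$. With the constant $C$ of (10), the nonnegative function

$$V_t=H(\mu_t)+C\,\Phi(e_t)$$

thus satisfies $\dot V_t\le-c\,\psi(e_t)$. This bounds the first integral in (8). Cauchy–Schwarz then gives

$$\int_t^\infty\|v_s\|_{L^2(\mu_s)}\,ds\le C\int_t^\infty\sqrt{I(\mu_s)}\,ds\le C\left(\int_t^\infty\psi(e_s)\,ds\right)^{1/2}\Phi(e_t)^{1/2}, \tag{11}$$

which completes (8). By Minkowski's inequality, the left side of (11) dominates the $L^2(\mu_0)$ norm of $\int_t^\infty|\dot X_s|\,ds$. So almost every path has finite length, and (11) bounds $\|X_t-X_\infty\|_{L^2(\mu_0)}$.

Since $\psi(e_t)$ is nonincreasing,

$$t\,\psi(e_t)\le2\int_{t/2}^t\psi(e_s)\,ds .$$

The right side tends to zero and is at most $C(1+H(\mu_0))$. In particular $e_t\le t^{-1/2}$ beyond a time controlled by $H(\mu_0)$, and then $\ell(1/e_t)\ge\ell(\sqrt t)\ge\ell(t)/2$. This gives the energy rate. The token rate follows from (6), (11) and $e_t\le t^{-1/2}$. Finally, $(X_\infty)_\#\mu_0$ is the weak limit of $\mu_t$ and has zero gap, so it equals $\mu^\star$. □

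The infinite-depth output depends continuously on the input distribution.

**Corollary 3.5 (Stability at infinite depth).** *Let $\mu_0^j\rightharpoonup\mu_0$. Suppose that all these data satisfy Assumption 3.3, with a common entropy bound and, in case (b), a common $c_0$. Then $(\mathrm{Id},X^j_\infty)_\#\mu^j_0\rightharpoonup(\mathrm{Id},X_\infty)_\#\mu_0$.*

*Proof.* With a fixed finite depth $t$ in place of $\infty$, this follows from (2). By Theorem 3.4, the $W_2$ error caused by that replacement tends to zero as $t\to\infty$, uniformly in $j$. □

**Discussion of the assumptions.** Case (b) keeps the density lower bound of Anonymous (2026, Assumption 3.2) and replaces the $\dot H^{-1}$ bound along the flow by a condition at time zero. Case (a) concerns only the initial datum. Its threshold does not depend on the entropy, so the density may be unbounded and may vanish on most of the sphere.

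The finite length comes from the integral bound (8), and no pointwise bound of the order (9) would suffice. For example, $e_t=1/(t\log^2t)$ is integrable and obeys (9), yet $\sqrt{-\dot e_t}$ is not integrable.

## 4 Isotropic interactions: large data and optimality

Let $D=\alpha\,\mathrm{Id}$. On spherical harmonics of degree $k$, the kernel acts with eigenvalue

$$\lambda_k=\Gamma(d/2)\,(2/\alpha)^{d/2-1}\,\mathrm I_{k+d/2-1}(\alpha),$$

where $\mathrm I$ is the modified Bessel function (see Peletier & Shalova, 2025, Section 5.2). These eigenvalues are positive and decreasing, $\lambda_0=E^\star\ge1$, and $\log(1/\lambda_k)\sim k\log k$. If $\hat\mu_k$ is the vector of degree-$k$ coefficients of $\mu$ in an orthonormal basis of $L^2(\nu)$, then

$$e=\sum_{k\ge1}\lambda_k|\hat\mu_k|^2,\qquad Z:=-\int\Delta m_\mu\,d\mu=\sum_{k\ge1}k(k+d-2)\lambda_k|\hat\mu_k|^2\ge ne. \tag{12}$$

Let $\mathcal U$ be the set of $\mu_0\in\mathcal P(S)$ for which $e_t<\bar e$ at some time.

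**Theorem 4.1 (Tokens converge whenever their distribution does).** *Let $\alpha>0$, $d\ge2$ and $H(\mu_0)<\infty$. The following are equivalent:*

1. *$\mu_0\in\mathcal U$;*
2. *$\mu_0$-almost every token path has finite length;*
3. *$\mu_t$ has a weak limit.*

*In that case the limit is $\nu$, and (9) holds. The set $\mathcal U$ is weakly open and dense in $\mathcal P(S)$. It contains every measure of finite entropy if*

$$\gamma\min\{1,q_0\}<1,\quad\text{where}\quad \gamma=\alpha\Big(1+\frac\alpha n\Big)\big(\exp(4\alpha)-\exp(3\alpha)\big),\quad q_0=\frac{2\alpha}{n(1-\exp(-2\alpha))}. \tag{13}$$

The proof is in Appendix B. Condition (13) holds in every dimension when $\alpha\le0.4$. It also holds for each fixed $\alpha$ once $d$ is large, for instance for $\alpha=1$ and $d\ge82$.

For symmetric data, such as the uniform law on a spherical cap, the limit in Theorem 4.1 is explicit. If $\mu_0$ is invariant under the isometries fixing a pole, tokens stay on their meridians and their polar angles stay ordered. Hence $X_\infty$ is the monotone rearrangement of the polar angle onto its law under $\nu$, whatever the value of $\alpha$.

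The energy rate is attained by the nonlinear flow, even for nearly uniform densities.

**Theorem 4.2 (Optimality).** *Fix $\alpha>0$, $d\ge2$ and $0<a\le1/2$. There are times $t_k\to\infty$ and continuous initial densities $\rho_0^{(k)}$ with $|\rho_0^{(k)}-1|\le a$ such that, for large $k$, Assumption 3.3(a) holds and*

$$e^{(k)}_{t_k}\ge c\,a^2\,\frac{(\log\log t_k)^2}{t_k\log^2t_k},\qquad W_1(\mu^{(k)}_{t_k},\nu)\ge c\,a\,\frac{\log\log t_k}{\log t_k}.$$

*Proof.* Let $\theta=\arccos x_d$ and $p=d-2$. Under $\nu$, the angle $\theta$ has density proportional to $\sin^p\theta$ on $[0,\pi]$. For $k\ge1$, set

$$f_k=\cos\big((k+p)\theta-p\pi/2\big).$$

The function $\cos(j\theta)\sin^p\theta$ is a trigonometric polynomial of degree $j+p$. For $j=k$, its top term is $2^{-p}f_k$. Its product with $f_k$ is even in $\theta$, so orthogonality on $[-\pi,\pi]$ gives

$$\int f_k\cos(j\theta)\,d\nu=0\quad(0\le j<k),\qquad \int f_k\cos(k\theta)\,d\nu=b_d:=\frac{2^{1-d}\pi}{\int_0^\pi\sin^p\theta\,d\theta}.$$

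Since $f_k$ depends only on $x_d$, it is orthogonal to all spherical harmonics of degree below $k$. Thus $\rho_0^{(k)}=1+af_k$ is a probability density with $e_0\le a^2\lambda_k\to0$.

Consider $M_t=\int\cos(k\theta)\,d(\mu_t-\nu)$, so that $M_0=ab_d$. The test function is a polynomial of degree $k$, bounded by $1$, with gradient bounded by $k$. By (3) and (12),

$$|M_t-M_0|\le C_0k\sqrt{te_0}\le C_0ak\sqrt{t\lambda_k},\qquad M_t^2\le\sum_{j=1}^k|\hat\mu_{t,j}|^2\le\frac{e_t}{\lambda_k}.$$

At $t_k=b_d^2/(4C_0^2k^2\lambda_k)$ we obtain $M_{t_k}\ge ab_d/2$. It follows that $e_{t_k}\ge ca^2/(k^2t_k)$ and $W_1(\mu_{t_k},\nu)\ge ca/k$. Finally, $\log t_k\sim k\log k$, so $\ell(t_k)\sim k$. □

**The unnormalized flow.** The proofs of Theorems 3.4 and 4.2 also apply to $v=-\nabla m_\mu$, with $I=2\int|\nabla u|^2d\mu$ and $J=\int\Delta u\,d\mu$. In the isotropic case $J=-Z\le-ne$, so finite entropy forces $e_t\to0$. For this flow, finite length and (9) hold for every $\alpha$, every $d$ and every datum of finite entropy.

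## 5 Token convergence during training: coupling the outer loop

Following Anonymous (2026, Sections 4 and 5.3), let the tokens evolve under $D_t=\alpha_t\,\mathrm{Id}$ while

$$\dot\alpha_t=-\eta_t\,\mathcal I(\mu_t,\alpha_t),\qquad \eta_t=\eta_0(1+t)^{-\delta}. \tag{14}$$

Here $\mathcal I$ approximates the derivative of a $C^1$ loss $\mathcal L$. Write $h_t$ for the gap of $\mu_t$ at the parameter $\alpha_t$.

**Assumption 5.1.** *The parameter stays in a compact interval $A\subset(0,\infty)$. For some $\alpha_\star$ and $C_{\mathcal I}$,*

$$(\alpha-\alpha_\star)\mathcal L'(\alpha)\ge0\ \text{ on }A,\qquad |\mathcal I(\mu_t,\alpha_t)-\mathcal L'(\alpha_t)|\le C_{\mathcal I}\sqrt{h_t}. \tag{15}$$

The kernel regression loss of Anonymous (2026), $\mathcal L(\alpha)=\frac12\big(\int\exp(\alpha b^\top x)\,d\nu-y\big)^2$, satisfies both inequalities. The first holds because the integral increases with $\alpha$. The second is proved in Appendix E of that paper.

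**Theorem 5.2 (Finite length under training).** *Suppose that Assumption 5.1 holds, $H(\mu_0)<\infty$ and $1/2\le\delta<1$. If $h_t\to0$, then*

$$\int_0^\infty\big(\|v_t\|_{L^2(\mu_t)}+|\dot\alpha_t|\big)\,dt<\infty,$$

*so the parameter and almost every token converge. The condition $h_t\to0$ is automatic if (13) holds at $\max A$.*

The proof is in Appendix C. The range includes the balanced schedule $\delta=1/2$ of Anonymous (2026). This schedule is again a borderline case: $\int\eta_t^2\,dt$ diverges, but $\int\eta_t^2\ell(t)^{-2}\,dt$ converges.

## 6 Related work

**Attention dynamics.** The gradient-flow structure is due to Geshkovski et al. (2025) and Burger et al. (2025), and the description of the anisotropic equilibrium to Kachaiev et al. (2026). For finitely many tokens, convergence follows from the theorem of Łojasiewicz (1984), which gives no bound uniform in their number. Our proof that $\mathcal U$ is dense combines that theorem with saddle avoidance, as Geshkovski et al. (2025) do for clustering. In the mean-field repulsive regime, Theorem 3.4 improves the conditional $O(t^{-1})$ bound of Anonymous (2026) for data of finite entropy.

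**Entropy and kernel-discrepancy flows.** Arbel et al. (2019) obtain a conditional $O(t^{-1})$ bound for maximum mean discrepancy flows. The closest work is Lin & Rigollet (2026). They prove an entropy inequality for unnormalized flows with spectrally nonnegative kernels and uniform target, and construct a smooth kernel with linearized solutions whose energy decays like $t^{-1-\delta}$. Entropy dissipation of this kind, which is (12) in our setting, makes the gap integrable and hence $o(t^{-1})$. It is also a standard tool for nonlocal porous-medium equations (Burger & Esposito, 2023). Our additions are Lemma 3.2 and the logarithmic gain it yields, the finite length, the treatment of softmax normalization and anisotropy, and the matching nonlinear lower bound. For Sobolev kernels, Chizat et al. (2026) prove global convergence in the Coulomb case and local polynomial rates for regular data otherwise. Their kernels have polynomially decaying eigenvalues, whereas ours decay factorially.

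**Length estimates.** The function $\Phi$ plays the role of a desingularizing function in the sense of Kurdyka (1998). We do not prove a pointwise inequality $I\ge c\,\psi(e)^2$. Inequality (10) allows it to fail, at a cost in entropy. Bounding transport cost by the length of a dissipative flow goes back to Otto & Villani (2000).

## 7 Conclusion

For isotropic repulsive attention with finite-entropy input, convergence of the token distribution implies convergence of almost every token. The same conclusion holds for all symmetric positive-definite interactions under a density lower bound. Infinite depth then defines a transport map onto the equilibrium. The energy gap decays faster than $(\log\log t)^2/(t\log^2t)$, and no smaller order holds uniformly over data of bounded entropy.

**Limitations.** For anisotropic $D$ the density lower bound remains an assumption. For the isotropic softmax flow outside (13), we have not excluded exceptional data whose distribution has no limit. The datum in Theorem 4.2 depends on the observation time. The upper and lower bounds for the token error are both logarithmic but do not match.

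## AI use statement

The text and proofs were produced by an AI system.

## Reproducibility statement

The results are theoretical and use no experiments. All proofs are in Sections 3–4 and Appendices A–C.

## A Static estimates for Section 3

The potential $u$ extends to the entire function $U(z)=\int\exp(z^\top Dy)\,d\sigma(y)$ on $\mathbb C^d$. Cauchy–Schwarz in (4), followed by Cauchy's estimates, gives

$$|U(z)|\le\sum_{k\ge1}\frac{|D^{1/2}z|^k}{\sqrt{k!}}\sqrt{\varepsilon_k}\le\sqrt e\,\exp(\Lambda|z|^2/2),\qquad \|u\|_{C^r(S)}\le C_r\sqrt e\quad(r\ge0). \tag{16}$$

### A.1 Proof of Lemma 3.1

Write $m=m_\mu=E^\star+u$. Then

$$\Delta\log m\le\frac{\Delta u}m=\frac{\Delta u}{E^\star}-\frac{u\,\Delta u}{E^\star m}, \tag{17}$$

and the last term is at most $Ce$ in absolute value by (16). Since $\mu=\sigma+\mu^\star$, it suffices to prove $\int\Delta u\,d\sigma\le-Q/2+Ce$.

With $s=x^\top Dy$,

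$$\Delta_xK=(|Dy|^2-s^2-ns)K,\qquad (s^2+ns)\exp(s)=\sum_{k\ge1}k(k+d-2)\frac{s^k}{k!}. \tag{18}$$

Using $|Dy|^2=\langle D,(D^{1/2}y)^{\otimes2}\rangle$ and $T_0=0$, we obtain

$$\int\Delta u\,d\sigma=-\sum_{k\ge1}k(k+d-2)\varepsilon_k+\sum_{k\ge1}\frac{\langle T_k\otimes D,T_{k+2}\rangle}{k!}.$$

The first term is at most $-Q$. The second is at most

$$\|D\|_F\sum_{k\ge1}\sqrt{(k+1)(k+2)\varepsilon_k\varepsilon_{k+2}}\le\tfrac32\|D\|_F\sum_{k\ge1}k\varepsilon_k\le\tfrac32\|D\|_F\sqrt{eQ}\le\frac Q2+Ce .\qquad\square$$

### A.2 Proof of Lemma 3.2

**Step 1: comparing $\mu$ with the equilibrium.** On $S$, the function $|\nabla u|^2$ agrees with the entire function

$$F(z)=\sum_i(\partial_iU)^2-\Big(\sum_iz_i\partial_iU\Big)^2=\sum_{\mathbf j\in\mathbb N^d}F_{\mathbf j}\,z^{\mathbf j}.$$

By (16) and Cauchy's estimates, $|F(z)|\le Ce\exp(C|z|^2)$. For $|\mathbf j|=k\ge1$, Cauchy's estimate on the polydisc of radius $\sqrt k$ yields $|F_{\mathbf j}|\le e\,C^kk^{-k/2}$. By (4) and the invertibility of $D$,

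$$\left|\int y^{\mathbf j}\,d\sigma\right|\le\min\big\{2,\ C^k\sqrt{k!\,e}\big\}\le C^kk^{k/4}e^{1/4}.$$

There are at most $d^k$ multi-indices of order $k$, and $\sigma(S)=0$. Hence

$$\left|\int F\,d\sigma\right|\le e^{5/4}\sum_{k\ge1}C^kk^{-k/4}\le Ce^{5/4}.$$

Since $\rho^\star$ is bounded below and $\mu^\star=\mu-\sigma$,

$$\|\nabla u\|_{L^2(\nu)}^2\le C\int|\nabla u|^2\,d\mu^\star\le C\big(I+e^{5/4}\big). \tag{19}$$

**Step 2: a uniform bound on the potential.** Let $\tilde u=u-\int u\,d\nu$. The function $u$ vanishes somewhere because $\int u\,d\mu^\star=0$, so $\|u\|_\infty\le2\|\tilde u\|_\infty$. Sobolev embedding, interpolation, the Poincaré inequality, (16) and (19) give

$$\|u\|_\infty^2\le C\|\tilde u\|_{H^d}^2\le C\|\tilde u\|_{L^2}\|\tilde u\|_{H^{2d}}\le C\big(\sqrt{eI}+e^{9/8}\big). \tag{20}$$

**Step 3: recovering low moments.** The function $G(z)=\int\exp(z^\top y)\,d\sigma(y)$ solves $\Delta_{\mathbb R^d}G=G$, and $G(Dx)=u(x)$ for $x\in S$. By the maximum principle, $|G|\le\|u\|_\infty$ inside the ellipsoid $DS$, and in particular on the ball of radius $\lambda_{\min}(D)$.

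A harmonic function bounded by $M$ on a ball of radius $R$ in $\mathbb R^{d+1}$ has derivatives of order $k$ at the center bounded by $((d+1)k/R)^kM$ (Gilbarg & Trudinger, 2001, Theorem 2.10). Applying this to $(z,\tau)\mapsto G(z)\cos\tau$ gives

$$\left|\int y^{\mathbf j}\,d\sigma\right|=|\partial^{\mathbf j}G(0)|\le(Ck)^k\|u\|_\infty,\qquad|\mathbf j|=k .$$

Since $k!\ge(k/3)^k$, it follows that $\varepsilon_k\le(Ck)^k\|u\|_\infty^2$. By (20), there is $C_1\ge1$ such that, for every integer $L\ge1$,

$$\sum_{k\le L}\varepsilon_k\le R_L\big(\sqrt{eI}+e^{9/8}\big),\qquad R_L:=(C_1L)^L. \tag{21}$$

**Step 4: choosing the degree.** For small $e$, let $L$ be the largest integer with $R_L\le\frac14e^{-1/8}$. Taking logarithms in $R_{L+1}>\frac14e^{-1/8}$ shows that $L\ge c\,\ell(1/e)$. By (21) and Young's inequality,

$$e\le\sum_{k\le L}\varepsilon_k+\frac Q{L^2}\le\frac e4+R_L^2I+\frac e4+\frac Q{L^2}.$$

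Since $L\le R_L$, we conclude that $L^2e\le2Q+2R_L^4I\le2Q+I/\sqrt e$. □

## B Proof of Theorem 4.1

### B.1 The equivalences

If $\mu_0\in\mathcal U$, apply Theorem 3.4 from a time at which $e_t<\bar e$. This gives statement 2, the limit $\nu$, and (9). Statement 2 implies statement 3 by dominated convergence.

Suppose now that $\mu_t\rightharpoonup\bar\mu$. Then $g_t=\log m_{\mu_t}$ converges in $C^2$ to $g=\log m_{\bar\mu}$, and

$$\frac d{dt}g(X_t)=-(\nabla g\cdot\nabla g_t)(X_t).$$

On a given regular level set of $g$, the right side is negative for all large $t$. So no regular value lies strictly between the lower and upper limits of $g(X_t(x))$. Regular values are dense by Sard's theorem, and therefore $g(X_t(x))$ converges for every $x$. Consequently $m_{\mu_t}(X_t(x))\to w(x)$ for a bounded positive measurable function $w$.

Set $Y_t=\int w(x)\log\rho_t(X_t(x))\,d\mu_0(x)$. This is finite, and

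$$Y_t\ge-\|w\|_\infty\int\rho_t(\log\rho_t)_-\,d\nu\ge-\|w\|_\infty .$$

By (5), dominated convergence, the inequality $m\Delta\log m\le\Delta m$, and (12),

$$\dot Y_t=\int m_{\mu_t}\Delta\log m_{\mu_t}\,d\mu_t+o(1)\le-ne_t+o(1).$$

If $e_t\ge\bar e$ for all $t$, then $Y_t\to-\infty$, a contradiction. Hence $\mu_0\in\mathcal U$.

### B.2 Openness and density

By (2), the map $\mu_0\mapsto e_t$ is weakly continuous for each $t$, so $\mathcal U$ is open.

For $\mu=N^{-1}\sum_i\delta_{x_i}$, equation (1) is the gradient flow on $S^N$ of the analytic function $E_N=N^{-2}\sum_{i,j}K(x_i,x_j)$, for the analytic metric $\frac2N\sum_im_\mu(x_i)|\xi_i|^2$. We use two standard facts about analytic gradient flows on compact manifolds. Every trajectory converges to a critical point (Łojasiewicz, 1984). For almost every starting point, the Hessian at the limit is positive semidefinite, by the center-stable manifold theorem (see Geshkovski et al., 2025, Appendix A).

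The Hessian at a critical point does not depend on the metric, so we may take its trace in the round metric. The diagonal terms of $E_N$ are constant, and (18) gives $\Delta_xK(x,y)|_{y=x}=-n\alpha\exp(\alpha)$. At such a limit, therefore,

$$0\le\frac12\sum_i\Delta_{x_i}E_N=\frac1{N^2}\sum_{i\ne j}\Delta_xK(x_i,x_j)=-Z+\frac{n\alpha\exp(\alpha)}N .$$

By (12), the limiting gap is at most $\alpha\exp(\alpha)/N$. Thus $\mathcal U$ contains almost every $N$-point empirical measure once $N>\alpha\exp(\alpha)/\bar e$. These measures are dense in $\mathcal P(S)$.

### B.3 The range (13)

It suffices to show $J\le-ce$ on $\mathcal P(S)$, since then $\int_0^\infty e_t\,dt\le H(\mu_0)/c$. Write $m=m_\mu$, $r=x^\top y$ and $q=\iint r^2\,d\mu\,d\mu\le1$. We prove one bound for small $q$ and one for large $q$.

**Small $q$.** If $B$ is a positive semidefinite integral operator on $L^2(\mu)$, then $\|B1\|^2\le\|B\|_{\rm op}\langle1,B1\rangle$. In the order of positive semidefinite kernels,

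$$0\preceq K-\lambda_0\preceq K-1,\qquad 0\preceq-\Delta_xK\preceq(\alpha^2r^2+n\alpha r)K .$$

The two upper kernels are bounded in absolute value by $(\exp(\alpha)-1)|r|$ and $\alpha(n+\alpha)\exp(\alpha)|r|$, respectively. Bounding their operator norms by their Hilbert–Schmidt norms gives

$$\|u\|_{L^2(\mu)}^2\le(\exp(\alpha)-1)\sqrt q\,e,\qquad \|\Delta u\|_{L^2(\mu)}^2\le\alpha(n+\alpha)\exp(\alpha)\sqrt q\,Z .$$

Insert these in (17), and use $e\le Z/n$ and $m\ge\exp(-\alpha)$. This yields

$$\lambda_0J\le-\big(1-\sqrt{\gamma q}\big)Z. \tag{22}$$

**Large $q$.** For fixed $x$, let $a_x(\tau)$ be the mean of $r$ under the probability measure proportional to $\exp(\tau r)\,d\mu(y)$. For $\tau\ge0$, this measure dominates $\exp(-2\tau)\mu$. The derivative $a_x'(\tau)$ is the variance of $r$ under it, so $a_x'(\tau)\ge\exp(-2\tau)\operatorname{Var}_\mu(x^\top y)$.

Put $\bar y=\int y\,d\mu$ and $\kappa=(1-\exp(-2\alpha))/2<1$. Integrating in $\tau$ and then in $x$,

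$$\int a_x(\alpha)\,d\mu(x)\ge|\bar y|^2+\kappa\Big(q-\int(x^\top\bar y)^2\,d\mu(x)\Big)\ge\kappa q .$$

By (18), $\Delta m/m\le\alpha^2-n\alpha\,a_x(\alpha)$. Since $q_0=\alpha/(n\kappa)$,

$$J\le\alpha^2(1-q/q_0). \tag{23}$$

**Conclusion.** Choose $q_1$ with $\min\{1,q_0\}<q_1<1/\gamma$. If $q\le q_1$, then (22) and (12) give $J\le-ce$. If $q>q_1$, then $q_1<1$, so $q_0<q_1$, and (23) bounds $J$ above by a negative constant. Since $e$ is bounded, $J\le-ce$ in this case too. □

## C Proof of Theorem 5.2

Constants here may also depend on $A$, $\eta_0$ and $C_{\mathcal I}$. From (14) and (15), for almost every $t$,

$$\frac d{dt}|\alpha_t-\alpha_\star|\le-|\dot\alpha_t|+2C_{\mathcal I}\,\eta_t\sqrt{h_t}. \tag{24}$$

If $h_t$ vanishes at some time, uniqueness gives $\mu_t\equiv\nu$, and (24) proves the claim. Assume from now on that $h_t>0$ and $h_t\to0$, and consider only large $t$.

The equilibrium is $\nu$ for every $\alpha$, so (4) gives $\partial_\alpha h=\alpha^{-1}\sum_kk\varepsilon_k$. Split this sum at $L=\lceil\log(1/h)\rceil$. For small $h$,

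$$\sum_kk\varepsilon_k\le Lh+\sum_{k>L}\frac{4k\alpha^k}{k!}\le Lh+C\exp(-L)\le C\psi(h).$$

Since $\dot h_t=-I+\dot\alpha_t\,\partial_\alpha h$, it follows that

$$\frac d{dt}\Phi(h_t)\le-\frac I{\psi(h_t)}+C|\dot\alpha_t|. \tag{25}$$

The entropy identity (5) is unchanged by training, and the static inequality (10) applies at the parameter $\alpha_t$. Combining it with (24) and (25), for suitable $C_2,C_3>0$ the nonnegative function

$$V_t=H(\mu_t)+C_2\Phi(h_t)+C_3|\alpha_t-\alpha_\star|$$

satisfies

$$\dot V_t\le-c\,\psi(h_t)-\frac I{\psi(h_t)}-|\dot\alpha_t|+Ct^{-1/2}\sqrt{h_t}.$$

If $h_t>t^{-1/2}$, the last term is at most $Ct^{-1/4}h_t\le\frac c2\psi(h_t)$ for large $t$. If $h_t\le t^{-1/2}$, then $\ell(1/h_t)\ge\ell(t)/2$, and Young's inequality bounds the last term by $\frac c2\psi(h_t)+C/(t\ell(t)^2)$. The function $1/(t\ell(t)^2)$ is integrable at infinity. Hence $\psi(h_t)$, $I/\psi(h_t)$ and $|\dot\alpha_t|$ are all integrable at infinity. So is the speed, because $2\sqrt I\le\psi(h_t)+I/\psi(h_t)$.

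Finally, suppose that (13) holds at $\max A$. Both $\gamma$ and $q_0$ increase with $\alpha$, so Appendix B.3 gives $J\le-ch$ uniformly on $A$. Then $\int_0^\infty h_t\,dt<\infty$. Since $\dot h_t$ is bounded, $h_t\to0$. □
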